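# When Does the 'Kolmogorov Extension' Exist? A Sharp Threshold for Locally Low-rank Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic low-rank joint probability mass function (PMF) can be recovered from its three-dimensional marginals. This is the uniqueness half of a low-rank Kolmogorov extension theorem. What about existence? Suppose that $d$-dimensional marginals are prescribed, and that on every set of $k$ variables they are reproduced by some naive Bayes model with $F$ latent states. Must one such model reproduce them all, for a $k$ that does not grow with the number of variables? This paper shows that the answer is yes exactly when $F\le d$. In that case $k=2F(F+d)$ suffices, for all alphabets and without any genericity assumption. When $F>d$, no $k$ suffices, and there may be no joint PMF of *any* rank. For triples, existence therefore holds with three latent states and fails with four. Above the threshold, it can be restored by deleting a small fraction of the variables or by adding a little noise. For fixed $F$, $d$ and alphabet size, we determine the deletion rate up to a logarithm. We also find the exact noise exponent for pairs at every rank, and for triples at ranks 4, 5, 6 and 8.

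## I. Introduction

Low-dimensional marginals are often all that can be estimated reliably about a long random vector. Kargas, Sidiropoulos and Fu [1] showed that they can be enough: a generic joint PMF of moderate nonnegative rank is determined, among PMFs of that rank, by its triples. They compared this to Kolmogorov's extension theorem.

Kolmogorov's theorem, however, also *produces* the process, from hypotheses that involve finitely many variables at a time. The theorems of [1] start from a global low-rank model, whereas the direct check of low rank reported there factors three variables at a time. Can such local checks ever certify that a global model exists? Would thirty variables at a time do? The difficulty is that local models need not be unique, so their latent variables cannot simply be matched across overlapping sets.

Related local-to-global questions have been studied for other models. Drton and Xiao [2] showed that Gaussian factor models with one or two factors are recognized on boundedly many variables. Draisma [3] proved this for the Zariski closure of every factor model. Draisma and Kuttler [4] showed that bounded border rank is detected by contractions to bounded order; this uses the full tensor and does not impose nonnegativity. Full tensors of nonnegative rank two were characterized in [5]. In the negative direction, Moitra [6] used a gadget from [7] to show that the nonnegative rank of a matrix is not certified by few rows. To our knowledge, the existence question for marginals of a fixed dimension has not been posed.

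**Contributions.**

- We prove that local rank-$F$ models of $d$-dimensional marginals guarantee a global one if and only if $F\le d$ (Theorems 1 and 2). Above the threshold, the guarantee fails even for the true marginals of a joint PMF.
- For every $F$ and $d$, we reduce the question to a moment problem with $F$ atoms in fewer than $F$ dimensions. All atoms of all its solutions lie on finitely many flats of dimension at most $(2F-2)/d$. When $F\le d$, these flats are points or lines.
- We bound from above and below the deletion and the noise needed to restore existence when $F>d$ (Theorems 3 and 4).

### A. Notation

We write $[N]=\{1,\dots,N\}$, and inequalities between vectors hold entrywise. For vectors $\mathbf a_n$ and a set $T\subseteq[N]$, the symbol $\mathbf a_T$ denotes the outer product ($\circ$) of the $\mathbf a_n$, $n\in T$, with $\mathbf a_\emptyset=1$. Tensor modes are labeled by variables, so the order of the factors is immaterial. A *flat* is an affine subspace. The *values* of a discrete random vector are the points it takes with positive probability.

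## II. Problem Statement

Fix $d\ge2$ and $F\ge2$, and let $X_n$ take $I_n$ values, $n\in[N]$. A *$d$-family* is a collection of PMFs $\underline{\mathbf X}_T$, one for each nonempty $T\subseteq[N]$ with $|T|\le d$. We write $\mathbf p_n$ for its one-dimensional members. An *extension* is a joint PMF with these marginals.

It is convenient to view the conditional PMFs of a naive Bayes model as random vectors $\mathbf a_n=\mathbf A_n(:,H)$, where $H$ is the latent variable.

**Definition 1.** A *signed fit* on $S\subseteq[N]$ consists of a random variable $H$ with at most $F$ values, and functions $\mathbf a_n\in\mathbb R^{I_n}$ of $H$, $n\in S$, such that $\mathbf 1^{\mathsf T}\mathbf a_n=1$ and
$$\mathbb E[\mathbf a_T]=\underline{\mathbf X}_T\qquad\text{for all }T\subseteq S,\ 1\le|T|\le d .$$
It is a *fit* if, in addition, $\mathbf a_n\ge\mathbf 0$ for all $n\in S$. The family is *$(F,k)$-consistent* if every set of at most $k$ variables has a fit.

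The latent probabilities remain positive in a signed fit. A fit on $[N]$ exists exactly when there is an extension of nonnegative rank at most $F$, which we call a *rank-$F$ extension*. Our question is the following.

> For which $F$ and $d$ is there a $k$, independent of $N$, such that every $(F,k)$-consistent $d$-family has a rank-$F$ extension?

Three constants recur:
$$s=d+2F-2,\qquad k_0=s(F-1)+(d-1)(F-1)+d,\qquad \rho=\Big\lfloor\frac{2F-2}{d}\Big\rfloor .$$
Note that $s\ge 2F$ and $k_0<2F(F+d)$.

## III. Preliminaries

Besides Helly's theorem, we use four known results. The last two are needed only above the threshold.

**Lemma 1** (Lovitz–Petrov [8, Cor. 10]). *Consider $m\ge2$ nonzero rank-one $d$-way tensors, repetitions allowed, whose mode-$j$ factors span a space of dimension $t_j$. If $m\le\sum_j(t_j-1)+1$, then they can be divided into two nonempty groups whose spans meet only in zero.*

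**Lemma 2** (Rado's theorem, defect form [9, Sec. 11.2]). *Let $Y_n$, $n\in G$, be finitely many subsets of a finite-dimensional vector space. The largest number of linearly independent vectors that can be drawn from distinct $Y_n$ is*
$$\min_{J\subseteq G}\Big(\dim\operatorname{span}\bigcup_{n\in J}Y_n+|G\setminus J|\Big).$$

**Lemma 3** (Nets [10], [11]). *For a set system of VC dimension at most $\nu$, $\nu\ge1$, on a finite set $U$, and for $0<\eta\le1/2$, some $O(\nu\eta^{-1}\log\eta^{-1})$ points of $U$ meet every member of size greater than $\eta|U|$.*

**Lemma 4** (Dudley [12]). *Let $0<\delta\le1$. Every nonempty compact convex set $Q\subseteq[0,1]^t$ is contained in an intersection of at most $c_t\delta^{-(t-1)/2}$ closed half-spaces, all of whose points are within distance $\delta$ of $Q$. The constant $c_t$ depends only on $t$.*

## IV. Local Fits: A Moment-problem Perspective

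### A. Common Coordinates

We first show that fits with unrelated latent variables can be described in a common coordinate system. The use of disjoint full-rank blocks of variables goes back to Anderson and Rubin [13], and stacked factor matrices also drive the proofs in [1].

**Definition 2.** A *frame* for a signed fit $(\mathbf a^0_n)$ on $R$ consists of:

1. a function $\mathbf z^0\in\mathbb R^r$ of its latent variable, with zero mean and identity covariance, so that $0\le r\le F-1$;
2. a set $G\subseteq R$ and affine maps $\ell_n(\mathbf v)=\mathbf p_n+\mathbf L_n\mathbf v$ with $\mathbf a^0_n=\ell_n(\mathbf z^0)$ for $n\in G$;
3. disjoint *blocks* $B_1,\dots,B_s\subseteq G$ such that, for each $j$, the matrix obtained by stacking the $\mathbf L_n$, $n\in B_j$, has rank $r$.

Its *core* is $C=(R\setminus G)\cup B_1\cup\dots\cup B_s$.

Since $\mathbf 1^{\mathsf T}\mathbf L_n\mathbf z^0=0$ and $\mathbf z^0$ has identity covariance, $\mathbf 1^{\mathsf T}\mathbf L_n=\mathbf 0$. Thus the entries of $\ell_n(\mathbf v)$ sum to one for every $\mathbf v$.

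**Lemma 5.** *Every signed fit has a frame with $|C|\le s(F-1)$.*

*Proof:* The zero-mean functions of the latent variable form a space of dimension at most $F-1$. Let $W_n$ be the subspace spanned by the entries of $\mathbf a_n^0-\mathbf p_n$. Choose a subspace $W$ minimizing
$$s\dim W+|\{n\in R:W_n\not\subseteq W\}|.$$
Put $r=\dim W$ and $G=\{n:W_n\subseteq W\}$, and let the entries of $\mathbf z^0$ be an orthonormal basis of $W$. Comparison with the whole space gives $sr+|R\setminus G|\le s(F-1)$. For $J\subseteq G$, comparison with $W_J=\sum_{n\in J}W_n$ gives
$$s\dim W_J+|G\setminus J|\ge sr. \tag{1}$$

In the direct sum of $s$ copies of $W$, let $Y_n$ consist of the vectors with one component in $W_n$ and all others zero. By (1) and Lemma 2, the direct sum has a basis drawn from distinct $Y_n$. Let $B_j$ collect the indices whose basis vectors lie in the $j$th copy. These sets are disjoint, have $r$ elements each, and satisfy $W_{B_j}=W$. ∎

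**Lemma 6.** *Fix a frame.*

*(a) For every signed fit on a set $S$ containing the blocks, there is a function $\mathbf z\in\mathbb R^r$ of its latent variable such that $\mathbf a_n=\ell_n(\mathbf z)$ for all but at most $F-1$ indices $n\in S\cap G$.*

*(b) Let $(\mathbf a_n,\mathbf z)$ on $S$ and $(\mathbf a'_n,\mathbf z')$ on $S'$ both be as in (a). If $T\subseteq S\cap S'$ and $q$ is a polynomial with $|T|+\deg q\le d$, then*
$$\mathbb E[q(\mathbf z)\,\mathbf a_T]=\mathbb E[q(\mathbf z')\,\mathbf a'_T]. \tag{2}$$

We call $\mathbf z$ the *coordinates* of the fit, and the exceptional indices in (a) *irregular*. The fit defining the frame has coordinates $\mathbf z^0$ and no irregular index. The set $S$ need not be contained in $R$.

*Proof:* (a) Put $\mathbf b_n=\mathbf a_n-\mathbf p_n$. The pairwise marginals give
$$\mathbb E[\mathbf b_n\mathbf b_m^{\mathsf T}]=\mathbf L_n\mathbf L_m^{\mathsf T}\qquad\text{for distinct }n,m\in S\cap G.$$
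Fix a left inverse $\mathbf K_j$ of the stacked matrix of $B_j$. Let $\mathbf y_j$ be $\mathbf K_j$ applied to the stacked vectors $\mathbf b_n$, $n\in B_j$. Then
$$\mathbb E[\mathbf y_j\mathbf y_l^{\mathsf T}]=\mathbf I_r\quad(j\ne l),\qquad \mathbb E[\mathbf b_n\mathbf y_j^{\mathsf T}]=\mathbf L_n\quad(n\in (S\cap G)\setminus B_j).$$

The covariance matrix of $(\mathbf y_1,\dots,\mathbf y_s)$ has rank at most $F-1$. Subtracting $\mathbf 1\mathbf 1^{\mathsf T}\otimes\mathbf I_r$ leaves a block-diagonal matrix of rank at most $2F-2$. As $s\ge2F$, two of its diagonal blocks vanish, say the $j$th and the $l$th. Hence $\mathbb E\|\mathbf y_j-\mathbf y_l\|^2=0$, and $\mathbf z:=\mathbf y_j=\mathbf y_l$ has identity covariance.

Every $n\in S\cap G$ lies outside $B_j$ or outside $B_l$, so $\mathbb E[\mathbf b_n\mathbf z^{\mathsf T}]=\mathbf L_n$. The residuals $\mathbf e_n=\mathbf b_n-\mathbf L_n\mathbf z$ therefore satisfy $\mathbb E[\mathbf e_n\mathbf e_m^{\mathsf T}]=\mathbf 0$ for $n\ne m$. Their entries lie in a space of dimension at most $F-1$, so at most $F-1$ residuals are nonzero.

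(b) It suffices to treat a monomial $q$. At most $2F-2$ blocks contain an irregular index of either fit, and at most $|T|$ blocks meet $T$. At least $d-|T|\ge\deg q$ blocks remain. On each of them $\mathbf y_j=\mathbf z$, and likewise $\mathbf y'_j=\mathbf z'$.

Express each factor of the monomial through a different remaining block. The two sides of (2) become the same linear combination of expected products of entries, each product involving at most $d$ variables with none repeated. The $d$-family prescribes these expectations. ∎

### B. Signed Fits Always Glue

Whatever the relation between $F$ and $d$, nonnegativity is the only obstacle to gluing.

**Proposition 1.** *If every set of at most $k_0$ variables has a signed fit, then so does $[N]$.*

*Proof:* Suppose not, and let $U$ be a minimal set without a signed fit, so that $|U|>k_0$. Pick distinct $n_1,\dots,n_d\in U$ and signed fits $\mathcal M_t$ on $U\setminus\{n_t\}$. Apply Lemma 5 to the restriction of $\mathcal M_1$ to $R=U\setminus\{n_1,\dots,n_d\}$. Each $\mathcal M_t$ has coordinates $\mathbf z^t$, and with $\mathbf z^1=\mathbf z^0$ the fit $\mathcal M_1$ has no irregular index. Since $|R\setminus C|>(d-1)(F-1)$, some $n\in R\setminus C$ is regular in every $\mathcal M_t$.

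Take a signed fit on $U\setminus\{n\}$, with coordinates $\mathbf z$, and define $\mathbf a_n=\ell_n(\mathbf z)$. Any $T\subseteq U\setminus\{n\}$ with $|T|\le d-1$ omits some $n_t$. Comparing with $\mathcal M_t$ through (2),
$$\mathbb E[\ell_n(\mathbf z)\circ\mathbf a_T]=\mathbb E[\ell_n(\mathbf z^t)\circ\mathbf a^t_T]=\underline{\mathbf X}_{T\cup\{n\}}.$$
We have built a signed fit on $U$, a contradiction. ∎

### C. Where the Latent States Can Lie

By (2) with $T=\emptyset$, the coordinates of all fits share their moments through order $d$. This confines their values.

**Proposition 2.** *Let $\mathbf z^0$ and $\mathbf z$ have at most $F$ values each and equal moments through order $d$. Then every value of $\mathbf z$ lies on a flat of dimension at most $\rho$ that is the affine hull of some values of $\mathbf z^0$.*

*Proof:* Write $\hat{\mathbf v}=(1,\mathbf v)$. Form the tensors $\Pr(\mathbf z^0=\mathbf v)\,\hat{\mathbf v}^{\circ d}$ and $-\Pr(\mathbf z=\mathbf w)\,\hat{\mathbf w}^{\circ d}$, over all values $\mathbf v$ and $\mathbf w$. There are at most $2F$ of them, and they sum to zero. Partition them into minimal nonempty groups with zero sum.

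Consider a group of $m$ tensors whose points span a flat of dimension $t$. It cannot be divided as in Lemma 1, because both parts would then sum to zero. Hence $dt+2\le m\le2F$, so $t\le\rho$.

Fixing $d-2$ indices at the first coordinate gives, within the group,
$$\sum_{\mathbf v}\Pr(\mathbf z^0=\mathbf v)\,\hat{\mathbf v}\hat{\mathbf v}^{\mathsf T}=\sum_{\mathbf w}\Pr(\mathbf z=\mathbf w)\,\hat{\mathbf w}\hat{\mathbf w}^{\mathsf T}.$$
The weights are positive, so comparing column spaces shows that the $\mathbf v$'s and the $\mathbf w$'s have the same affine hull. ∎

For $F\le d$, this is closely related to the Cayley–Bacharach fact that at most $2d+1$ points can be dependent in degree $d$ only if $d+2$ of them are collinear [14].

## V. Joint PMF Extension

All our positive results use one construction.

> **Procedure: Extension From a Core**
>
> **[S1]** Take a signed fit on $[N]$ (Proposition 1) and a frame for it with $|C|\le s(F-1)$ (Lemma 5).
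>
> **[S2]** Select a small set $D\subseteq[N]\setminus C$. Take a fit on $S=C\cup D$, with coordinates $\mathbf z$.
>
> **[S3]** Set $\mathbf a_n=\ell_n(\mathbf z)$ for every $n\notin S$.

The output is always a signed fit on $[N]$. Indeed, for $|T|\le d$ the entries of $\mathbf a_{T\setminus S}$ are polynomials in $\mathbf z$ of degree at most $|T\setminus S|$. Applying (2) to $T\cap S$ gives $\mathbb E[\mathbf a_T]=\mathbb E[\mathbf a^0_T]=\underline{\mathbf X}_T$.

It remains to choose $D$, before seeing the fit in [S2], so that the vectors in [S3] are nonnegative. On a line, any finite system of linear inequalities is equivalent to at most two of them. In a plane there is no such bound.

## VI. Extendability Analysis

The first two theorems answer the question of Section II for all $F,d\ge2$. All four theorems are proved in the Appendix.

**Theorem 1.** *If $F\le d$, then every $(F,k_0)$-consistent $d$-family has a rank-$F$ extension.*

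**Theorem 2.** *Let $F>d$ and $k\ge d$.*

*(a) Some $(F,k)$-consistent $d$-family on binary variables has no extension of any rank.*

*(b) Some joint PMF has a $d$-family that is $(F,k)$-consistent but has no rank-$F$ extension.*

**Remark 1.** Theorem 1 holds for an arbitrary infinite collection of finite-alphabet variables. Allowing latent states of probability zero, the parameters range over a compact product of simplices. Those that fit a given finite set of variables form a closed subset, and these subsets have the finite intersection property by Theorem 1. A common point defines a process that is conditionally independent given one $F$-state variable.

**Remark 2.** Existence needs only about half the order that worst-case uniqueness does. Marginals of order $2F$ determine a rank-$F$ binary PMF [15]. Order $2F-2$ does not, as mixtures of i.i.d. bits show: distinct $F$-point laws on $[0,1]$ can share $2F-2$ moments. Theorem 1 therefore covers families with several rank-$F$ extensions.

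The setting of [1] has $d=3$ and often much larger $F$. How far from extendable can a locally consistent family be there? From now on, all alphabets have size at most $I$, where $I\ge2$.

**Theorem 3.** *Let $F>d$.*

*(a) There is an absolute constant $c$ such that, if $0<\gamma<1$ and*
$$k\ge k_0+cF^3\log(FI)\,\gamma^{-1}\log(F/\gamma),$$
*then every $(F,k)$-consistent $d$-family has a fit on at least $(1-\gamma)N$ variables.*

*(b) The family in Theorem 2(a) can be chosen so that it has no extension even after deleting any set of at most $N/(14Fk)$ variables.*

Alternatively, we may keep all variables and blur them. The *$\epsilon$-noisy family* results from replacing each variable, independently with probability $\epsilon$, by a uniformly drawn symbol. Define
$$r_0=F-1\ \ (d=2),\qquad r_0=\lfloor F/2\rfloor\ \ (d=3),\qquad r_0=2\ \ (d\ge4).$$

**Theorem 4.** *Let $F>d$.*

*(a) There is a constant $c_F$ such that, if $0<\epsilon<1$ and*
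$$k\ge k_0+c_F(I/\epsilon)^{(\rho-1)/2},$$
*then the $\epsilon$-noisy version of every $(F,k)$-consistent $d$-family has a rank-$F$ extension.*

*(b) For every $k\ge d$, there is an $(F,k)$-consistent binary $d$-family whose $\epsilon$-noisy version has no extension of any rank whenever*
$$0\le\epsilon\le\tfrac15(Fk)^{-2/(r_0-1)}.$$

The two exponents agree when $\rho=r_0$. This covers pairs at every rank, triples with $F\in\{4,5,6,8\}$, and all cases with $d<F<3d/2+1$.

**Table I.** Worst-case noise needed for a rank-$F$ extension of triples, with $I$ fixed.

| $F$ | Noise level |
|---|---|
| 2 | $0$ for $k\ge10$ |
| 3 | $0$ for $k\ge21$ |
| 4, 5 | $\Theta(k^{-2})$ |
| 6 | $\Theta(k^{-1})$ |
| 7 | $\Omega(k^{-1})$ and $O(k^{-2/3})$ |
| 8 | $\Theta(k^{-2/3})$ |

## VII. Conclusions

The existence half of the low-rank Kolmogorov extension holds precisely when the number of latent states does not exceed the dimension of the marginals. Beyond that point, local models still glue algebraically, but no bounded number of variables can enforce nonnegativity. The resulting defect decays polynomially in $k$, uniformly in $N$.

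Our analysis assumes exact marginals, and we have not optimized $k_0$. The exact noise exponent remains open when $r_0<\rho$, in particular for triples with $F=7$ or $F\ge9$.

## Appendix A: Existence Results

We use the notation of the procedure in Section V.

### A. Proof of Theorem 1

If $r=0$, then $\ell_n=\mathbf p_n\ge\mathbf 0$, and $D=\emptyset$ works. Otherwise $\mathbf z^0$ has at least two values. Consider the at most $\binom F2$ lines through two of them.

On each line, every $n\notin C$ defines a closed interval $\{\mathbf v:\ell_n(\mathbf v)\ge\mathbf 0\}$, possibly empty or unbounded. The intersection of these intervals equals the intersection of at most two of them. Let $D$ collect the corresponding indices over all the lines. Since $d\ge F$,
$$|D|\le F(F-1)\le(d-1)(F-1)+d.$$
Thus $|C\cup D|\le k_0$, and the fit in [S2] exists.

Let $\mathbf v$ be a value of $\mathbf z$. A product of at most $F-1$ affine functions gives a polynomial $q$ that equals one at $\mathbf v$ and zero at the other values. As $1+\deg q\le F\le d$, we may apply (2) with $T=\{n\}$ and then with $T=\emptyset$. For $n\in D$, this yields
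$$\mathbf 0\le\mathbb E[q(\mathbf z)\mathbf a_n]=\mathbb E[q(\mathbf z^0)\ell_n(\mathbf z^0)]=\mathbb E[q(\mathbf z)\ell_n(\mathbf z)]=\Pr(\mathbf z=\mathbf v)\,\ell_n(\mathbf v).$$
Hence $\ell_n(\mathbf v)\ge\mathbf 0$ for every $n\in D$, even an irregular one.

Since $\rho\le1$, Proposition 2 places $\mathbf v$ on one of our lines. By the choice of $D$, we have $\ell_n(\mathbf v)\ge\mathbf 0$ for all $n\notin C$. The output of [S3] is therefore a fit on $[N]$. ∎

### B. Avoiding Irregular Indices

When $F>d$, the interpolating polynomial above may have too high a degree, so we use redundancy instead.

Suppose that to each $U\subseteq[N]\setminus C$ we assign a subset $D(U)\subseteq U$ of size at most $m$. Put $U_1=[N]\setminus C$ and $U_{j+1}=U_j\setminus D(U_j)$. Run the procedure with $D=D(U_1)\cup\dots\cup D(U_F)$, which is possible if $k\ge k_0+Fm$.

These $F$ sets are disjoint, so one of them contains no irregular index. Consequently, for some $U=U_j\supseteq[N]\setminus S$,
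$$\ell_n(\mathbf v)\ge\mathbf 0\qquad\text{for all }n\in D(U)\text{ and all values }\mathbf v\text{ of }\mathbf z. \tag{3}$$

### C. Proof of Theorem 3(a)

For $\mathbf v\in\mathbb R^r$, let $\mathrm{Bad}(\mathbf v)=\{n\in U:\ell_n(\mathbf v)\not\ge\mathbf 0\}$. Any $\nu$ variables involve at most $\nu I$ affine functions, which have at most $(2\nu I+1)^r$ sign patterns. A shattered set of size $\nu$ thus satisfies $2^\nu\le(2\nu I+1)^F$, so this set system has VC dimension $O(F\log(FI))$.

Let $D(U)$ be the net of Lemma 3 with $\eta=\gamma/F$. Then $Fm=O(F^3\log(FI)\gamma^{-1}\log(F/\gamma))$. By (3), $|\mathrm{Bad}(\mathbf v)|\le\gamma N/F$ for each of the at most $F$ values of $\mathbf z$. Deleting the union of these sets from the output of [S3] leaves a fit. ∎

### D. Proof of Theorem 4(a)

Put $\delta=\epsilon/(I\sqrt\rho)$. Given $U$, let $\mathcal L$ be the set of entries of the maps $\ell_n$, $n\in U$. There are at most $2^F$ flats $\Phi$ of dimension at most $\rho$ spanned by values of $\mathbf z^0$. For each of them we select some members of $\mathcal L$.

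The linear parts of the restrictions $g|_\Phi$, $g\in\mathcal L$, span a space of dimension $t\le\rho$. Choose $g_1,\dots,g_t\in\mathcal L$ whose linear parts have the largest absolute determinant in that space. This is a barycentric spanner, a device also used in [15]. By Cramer's rule, each $g\in\mathcal L$ equals $\alpha_0+\sum_{j\ge1}\alpha_jg_j$ on $\Phi$, with $|\alpha_j|\le1$ for $j\ge1$. Thus $g$ is a $\sqrt\rho$-Lipschitz affine function of $\mathbf y=(g_1,\dots,g_t)\in\mathbb R^t$. The set
$$Q=\{\mathbf y: g(\mathbf y)\ge0\text{ for all }g\in\mathcal L\}$$
lies in $[0,1]^t$, because the entries of each $\ell_n$ sum to one.

If $Q$ is empty, use Helly's theorem to select at most $t+1$ of its inequalities with no common solution. Otherwise take the half-spaces of Lemma 4. For each one, apply Helly's theorem to its complement and the inequalities of $Q$. This gives at most $t+1$ inequalities of $Q$ that imply the half-space; select them.

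Let $D(U)$ consist of a variable supplying each selected inequality, over all $\Phi$. Its size is $O_F(\delta^{-(\rho-1)/2})$.

By Proposition 2, every value $\mathbf v$ of $\mathbf z$ lies on some $\Phi$. By (3), it satisfies the inequalities selected for $\Phi$. Hence $Q$ is nonempty and $\mathbf y(\mathbf v)$ is within $\delta$ of it. It follows that $g(\mathbf v)\ge-\epsilon/I$ for all $g\in\mathcal L$.

The output of [S3] therefore has all entries at least $-\epsilon/I$. The vectors $(1-\epsilon)\mathbf a_n+(\epsilon/I_n)\mathbf 1$ are nonnegative, and they fit the $\epsilon$-noisy family on $[N]$. ∎

## Appendix B: Nonexistence Results

### A. Sphere Families

The idea of a movable triangle that can satisfy any few constraints, but not all, comes from [6], [7]. We use rotated spherical designs, which preserve moments through order $d$.

A *$d$-design* is a finite subset of the unit sphere of $\mathbb R^r$ over which every polynomial of degree at most $d$ has its spherical average [16]. A regular polygon with more than $d$ vertices is a $d$-design for $r=2$. The regular simplex is a 2-design with $r+1$ points, and the cross-polytope is a 3-design with $2r$ points. So if $F>d$, there is a $d$-design with at most $F$ points both for $r=2$ and for $r=r_0$.

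Fix such an $r$, an integer $k\ge d$, and an angle $\theta>0$ with $Fk\theta^{r-1}\le1$. Let $\mathcal U$ be a finite set of unit vectors. To each $\mathbf u\in\mathcal U$ attach $M$ variables with values in $\{0,1\}$. For each such variable $n$, put
$$\pi_{\mathbf u}(\mathbf v)=\tfrac12(\cos\theta-\mathbf u^{\mathsf T}\mathbf v),\qquad \mathbf a_n=[\,1-\pi_{\mathbf u}(\mathbf v),\ \pi_{\mathbf u}(\mathbf v)\,]^{\mathsf T}.$$
Define $\underline{\mathbf X}_T=\mathbb E[\mathbf a_T]$ for $|T|\le d$, with $\mathbf v$ uniform on the sphere.

This is an $(F,k)$-consistent $d$-family. To see why, note that $\mathbf a_n\ge\mathbf 0$ outside the cap of angular radius $\theta$ about $\mathbf u$. The cap has no more area than a hemisphere of radius $\sin\theta$, so its normalized measure is at most $\frac12\theta^{r-1}$.

Given $k$ variables, a uniformly rotated design meets one of their caps with probability at most $\frac12Fk\theta^{r-1}<1$. Any rotation avoiding these caps supplies a fit. Since $k\ge d$, this also shows that each $\underline{\mathbf X}_T$ is a PMF.

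### B. Proofs of Theorems 2(a), 3(b) and 4(b)

Take $\theta=(Fk)^{-1/(r-1)}$ and $\epsilon=\theta^2/5$. Choose $\mathcal U$ so that every unit vector is within angle $\theta/2$ of one of its members. Noise changes $\pi_{\mathbf u}$ into
$$\pi^\epsilon_{\mathbf u}(\mathbf v)=\tfrac{1-\epsilon}{2}(\tau-\mathbf u^{\mathsf T}\mathbf v),\qquad \tau=\cos\theta+\tfrac{\epsilon}{1-\epsilon}\le\cos\theta+\tfrac{\theta^2}{4}.$$
Using $\sin x\ge5x/6$ on $[0,1]$,
$$\cos(\theta/2)-\cos\theta=2\sin(3\theta/4)\sin(\theta/4)>\theta^2/4,$$
so $\tau<\cos(\theta/2)$.

Suppose the noisy family had an extension for every $M$. Under it, let $Y_{\mathbf u}$ be the average of the $M$ variables attached to $\mathbf u$. The first and second moments of $(Y_{\mathbf u})_{\mathbf u}$ differ by $O(1/M)$ from those of $\Pi(\mathbf v)=(\pi^\epsilon_{\mathbf u}(\mathbf v))_{\mathbf u}$. A subsequential weak limit $\mathbf Y\in[0,1]^{\mathcal U}$ has exactly the latter moments.

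The affine map $\Pi$ is injective on $\mathbb R^r$, because $\mathcal U$ spans. Every affine function vanishing on its image has zero second moment at $\mathbf Y$. Hence $\mathbf Y=\Pi(\mathbf w)$ almost surely, for a random vector $\mathbf w$ with $\mathbb E\|\mathbf w\|^2=1$.

On the other hand, $\mathbf Y\ge\mathbf 0$ gives $\mathbf u^{\mathsf T}\mathbf w\le\tau$ for all $\mathbf u\in\mathcal U$. Thus $\|\mathbf w\|\le\tau/\cos(\theta/2)<1$, a contradiction.

So for some $M=M_0$ the noisy family has no extension. The same holds at every smaller noise level, including zero, since further noise could be added to an extension. Taking $r=r_0$ proves Theorems 4(b) and 2(a).

For Theorem 3(b), take $r=2$, let $\mathcal U$ consist of $\lceil2\pi Fk\rceil\le7Fk$ equally spaced directions, and use $M=2M_0$. Deleting at most $N/(14Fk)\le M_0$ variables leaves at least $M_0$ for every direction, so there is still no extension. ∎

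### C. Proof of Theorem 2(b)

First let $F=d+1$. Choose an integer $m\ge\pi Fk$ not divisible by $d+1$. Form the sphere family with $r=2$, $\theta=\pi/m$, $M=s$, and $m$ equally spaced directions. The set
$$P=\{\mathbf v:\mathbf u^{\mathsf T}\mathbf v\le\cos\theta\text{ for all }\mathbf u\in\mathcal U\}$$
is a regular $m$-gon inscribed in the unit circle. Its vertices form a $d$-design on which every $\mathbf a_n$ is nonnegative. Hence the family comes from a joint PMF.

Taking $\mathbf v$ uniform on a regular $(d+1)$-gon gives a signed fit on $[N]$. It has a frame with $\mathbf z^0=\sqrt2\,\mathbf v$ and $G=[N]$, where $B_j$ holds the $j$th variable of every direction.

Suppose there were a fit on $[N]$, with coordinates $\mathbf z$. Some block has no irregular index, so $w=\mathbf z/\sqrt2$ lies in $P$. By (2), $\mathbb E|w|^2=1$, so $w$ is always a vertex of $P$. Viewing $w$ as a complex number, (2) also gives $\mathbb E[w^j]=0$ for $1\le j\le d$.

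Thus $1,w,\dots,w^d$ are orthonormal. So $w$ has exactly $d+1$ values, and these powers form a basis of the functions of $w$. The function $w^{d+1}$ is orthogonal to $w,\dots,w^d$, and is therefore constant. The values of $w$ then form a regular $(d+1)$-gon among the vertices of $P$. This forces $d+1$ to divide $m$, a contradiction.

For $F>d+1$, start from the PMF just built and add two variables $Y=Y'$, uniform on $\{0,\dots,F-d-1\}$. When $Y=0$, the old variables follow their old PMF; otherwise they all equal zero. Adding $F-d-1$ states to each local fit shows that the new family is $(F,k)$-consistent.

In a fit on all the variables, $Y$ and $Y'$ are equal and conditionally independent, so $Y$ is a function of the latent state. At most $d+1$ states can then have $Y=0$. The pairwise marginals force the old variables to vanish in all other states. Conditioning on $Y=0$ therefore fits the old family with at most $d+1$ states, which is impossible. ∎
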